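# Task-Driven Compressed Sensing at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals are usually recovered from a few linear measurements by $\ell_1$ minimization. With a random sensing matrix, this requires substantially more measurements than the signal has degrees of freedom. In the task-driven formulation of Mairal, Bach and Ponce, the sensing matrix, the dictionary and a linear decoder are all adapted to the data distribution. We show that this freedom closes the gap. Consider i.i.d. signals whose law is a mixture of a discrete and an absolutely continuous part. At every rate above the Rényi information dimension, there are a sensing matrix and a dictionary of linear size for which basis pursuit is exact and the Lasso is stable to noise, with overwhelming probability. We then study how many atoms are needed for noiseless Bernoulli–Gaussian signals of dimension $m$ with about $k$ nonzero entries, when $k$ and $m/k$ grow and an intercept is allowed. The Lasso attains a vanishing relative error from $(1+o(1))k$ measurements with $k(m/k)^{2+o(1)}$ atoms, and the exponent $2$ cannot be lowered. With $k(m/k)^{1+o(1)}$ atoms, its threshold is $2k$ measurements, whereas that of the elastic net is $k$. These are existence results, with constants that grow quickly near the thresholds.

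**Index Terms.** Compressed sensing, basis pursuit, Lasso, elastic net, dictionary learning, information dimension.

## 1 Introduction

The recovery of sparse vectors by convex optimization is by now well understood when the sensing matrix is random. A vector of $\mathbb R^m$ with $k\ll m$ nonzero entries is found by basis pursuit from about $2k\log(m/k)$ Gaussian measurements. When $k/m$ is fixed, the required rate is given by the Donoho–Tanner curve [2], which lies strictly above $k/m$. Gaussian thresholds also hold for many deterministic matrices [3], and they have counterparts for other convex penalties [4].

Far fewer measurements suffice in principle. For i.i.d. signals with a discrete–continuous law, Wu and Verdú [5], [6] showed that the optimal rate is the Rényi information dimension, that is, the weight of the continuous part. Krzakala et al. [7] proposed to reach it with spatially coupled matrices and message passing, and Donoho, Javanmard and Montanari [8] proved that this approach works. These decoders are not convex. For Gaussian matrices and penalties chosen independently of the matrix, Celentano and Montanari [9] in fact established a general gap between convex estimators and message passing. Designed matrices are known to help basis pursuit. For instance, the polytopes of Barvinok, Lee and Novik [10] recover most $k$-sparse vectors from $k^{1+o(1)}$ measurements, however large $m$ is. To our knowledge, no convex decoder of polynomial size was known to reach the optimal rate.

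Mairal, Bach and Ponce [1] introduced a more flexible model. They encode the measurements $\mathbf Z\mathbf x$ on a dictionary $\mathbf D$ with the Lasso or the elastic net, apply a matrix $\mathbf W$ to the code, and learn all three matrices by minimizing the expected error. Their experiments show large gains over random projections. They leave open how far such a model can go, how large its dictionary must be, and whether the ridge term matters beyond numerical stability. These questions are the topic of this paper.

### 1.1 Contributions

We prove three results, under assumptions given in Section 2.

- Basis pursuit on a dictionary of linear size reaches the information-theoretic rate of every i.i.d. discrete–continuous source, and the corresponding Lasso is stable to noise. More generally, we identify its optimal rate for every stationary and totally ergodic source.
- For very sparse, noiseless Bernoulli–Gaussian signals, Lasso models with an intercept reach the limit of $k$ measurements with $m^2/k$ atoms, and not with fewer, up to a factor $(m/k)^{o(1)}$.
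- In the same setting, with about $m$ atoms, the Lasso needs asymptotically twice as many measurements as the elastic net.

All these results concern the best parameters of the model. We do not claim that stochastic gradient descent finds them.

### 1.2 Notation

Bold letters denote vectors and matrices, $\mathbf x[i]$ is the $i$-th entry of $\mathbf x$, and $\mathbf e_i$ is the $i$-th basis vector. We write $\|\mathbf Z\|_2$ for the spectral norm and $u_+=\max(u,0)$. A map is *conewise linear* if it is continuous and linear on each of finitely many polyhedral cones that cover the space. A norm is *polyhedral* if its unit ball is a polytope. Logarithms are natural.

Section 2 presents the model. Section 3 treats the optimal rate, and Section 4 the size of the dictionary. The proofs of the propositions are in the Appendix.

## 2 Task-Driven Compressed Sensing

### 2.1 Basic Formulation

A *model* with $r$ measurements and $p$ atoms consists of matrices $\mathbf Z\in\mathbb R^{r\times m}$, $\mathbf D=[\mathbf d_1,\dots,\mathbf d_p]\in\mathbb R^{r\times p}$ and $\mathbf W\in\mathbb R^{m\times p}$, an intercept $\mathbf b\in\mathbb R^r$, and parameters $\lambda_1>0$, $\lambda_2\ge0$. Given $\mathbf y=\mathbf Z\mathbf x+\mathbf b$, it returns $\hat{\mathbf x}=\mathbf W\boldsymbol\alpha^\star$, where
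$$
\boldsymbol\alpha^\star\in\operatorname*{arg\,min}_{\boldsymbol\alpha\in\mathbb R^p}\ \tfrac12\|\mathbf y-\mathbf D\boldsymbol\alpha\|_2^2+\lambda_1\|\boldsymbol\alpha\|_1+\tfrac{\lambda_2}2\|\boldsymbol\alpha\|_2^2. \tag{1}
$$
We speak of a *Lasso model* when $\lambda_2=0$ and of an *elastic-net model* when $\lambda_2>0$. *Basis pursuit* minimizes $\|\boldsymbol\alpha\|_1$ subject to $\mathbf D\boldsymbol\alpha=\mathbf y$.

The formulation of [1] has $\mathbf b=0$, and so does our first result. When we use an intercept, every row of $\mathbf D$ counts as a measurement, even if the corresponding entry of $\mathbf y$ is constant. The usual constraint $\|\mathbf d_j\|_2\le1$ is no restriction, since dividing $\mathbf D,\mathbf W,\lambda_1$ by $s$ and $\lambda_2$ by $s^2$ leaves $\hat{\mathbf x}$ unchanged.

### 2.2 Assumptions

We consider two kinds of signals.

**(A)** The vector $\mathbf x$ consists of the first $m$ terms of a fixed real stationary process. The process is totally ergodic: for every $B$, its sequence of non-overlapping blocks of length $B$ is ergodic. This covers i.i.d. and mixing processes.

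**(B)** The entries of $\mathbf x$ are independent. Each is standard Gaussian with probability $k/m$, and zero otherwise.

Under **(A)**, the *subspace rate* $\delta$ is the infimum of the numbers $\delta'$ with the following property. For every $\eta>0$ and for arbitrarily large $B$, some finite union of subspaces of $\mathbb R^B$ of dimension at most $\delta'B$ contains a block of length $B$ with probability at least $1-\eta$.

Suppose for example that the entries are i.i.d., drawn from a density with probability $\rho$ and from a discrete law otherwise. Condition on the set $T$ of entries of a block that come from the density, and on the values of the others. The block then has a density on one of countably many affine spaces, of dimension $|T|$. It lies in the linear span of this space, and almost surely avoids any given subspace of dimension less than $|T|$. Hence $\delta=\rho$. This is the rate below which no decoder succeeds [5].

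Under **(B)**, the *risk* of a model is the normalized cost of [1],
$$
R=\frac1k\,\mathbb E\,\|\mathbf x-\hat{\mathbf x}\|_2^2 .
$$
When (1) has several solutions, the one with the largest error is used.

## 3 Reaching the Optimal Rate

A function of $\mathbf Z\mathbf x$ is constant on the set of signals that agree with the measurements. It can therefore be added to a penalty without changing the minimizer. We use this freedom to turn a nonconvex decoder into a polyhedral norm. The device is related to the representation of piecewise affine maps by parametric convex programs [11].

Applied to the whole signal, it would give no useful bound on the number of atoms. We apply it instead to blocks of constant length, and repair the blocks on which it fails with a few global measurements. This follows the pattern of concatenated codes [12], with an almost Euclidean section of $\ell_1$ [13] as the outer code. Both codes are decoded by a single $\ell_1$ problem.

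**Proposition 1 (Basis pursuit attains the subspace rate).** *Assume **(A)** and let $\varepsilon>0$. There is a constant $C$, depending only on $\varepsilon$ and on the process, such that for every $m\ge C$ there are matrices $\mathbf Z$, $\mathbf W$ and $\mathbf D=\mathbf Z\mathbf W$ with*
$$
r\le(\delta+\varepsilon)m,\qquad p\le Cm,\qquad \|\mathbf Z\|_2\le1,\qquad \|\mathbf d_j\|_2\le 1,
$$
*for which the following holds with probability tending to one as $m\to\infty$.*

1. *Every solution $\boldsymbol\alpha$ of basis pursuit with $\mathbf y=\mathbf Z\mathbf x$ satisfies $\mathbf W\boldsymbol\alpha=\mathbf x$.*
2. *For all $\sigma>0$ and all $\mathbf v$ with $\|\mathbf v\|_2\le\sigma\sqrt m$, every solution of (1) with $\mathbf y=\mathbf Z\mathbf x+\mathbf v$, $\lambda_1=\sigma$ and $\lambda_2=0$ satisfies $\|\mathbf W\boldsymbol\alpha^\star-\mathbf x\|_2\le C\sigma\sqrt m$.*

*For an i.i.d. process, the probability is at least $1-e^{-m/C}$.*

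The rate $\delta$ cannot be improved with any choice of $\mathbf Z,\mathbf D,\mathbf W$. Indeed, basis pursuit has a solution with at most $r$ nonzero entries whenever it is feasible. The signals that it recovers thus lie in a finite union of subspaces of dimension at most $r$.

## 4 The Size of the Dictionary

The constant of Proposition 1 depends on the source. We now determine how the number of atoms depends on the sparsity, under Assumption **(B)**.

### 4.1 Upper Bounds

We cut the signal into cells that rarely contain more than one nonzero entry. Each cell is summarized by one number, whose order of magnitude gives the position of that entry. In the Lasso, two such numbers form a point in a plane. Its angle identifies both positions, at the price of two atoms for each *pair* of positions. The elastic net can instead threshold each number separately.

**Proposition 2 (Three constructions).** *Assume **(B)**. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that for all $C\le k\le m$ each of the following classes contains a model, with intercept, of risk at most $\varepsilon$:*

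1. *Lasso models with $r\le(1+\varepsilon)k$ and $p\le Cm^2/k$;*
2. *Lasso models with $r\le(2+\varepsilon)k$ and $p\le Cm$;*
3. *elastic-net models with $r\le(1+\varepsilon)k$ and $p\le Cm$.*

These models have entries of very different magnitudes. In contrast with Proposition 1, we claim no stability to noise for them.

### 4.2 Lower Bounds

The signed active atoms of the Lasso lie on a face of the polytope $\operatorname{conv}(\pm\mathbf d_j)$. This correspondence also underlies [2]. The upper bound theorem [14] limits the number of facets to roughly $(p/r)^{r/2}$, whereas there are roughly $(m/k)^k$ supports to distinguish.

**Proposition 3 (Necessary conditions).** *Assume **(B)**, $0<\varepsilon<1$ and $k\ge4\varepsilon^{-2/3}$. Every model of risk less than $\varepsilon$ has $r\ge(1-\varepsilon)k$ and $p\ge(1-\varepsilon)m$. If it is a Lasso model, then also*
$$
\frac r2\,\log\frac{100\,e\max(p,r)}{\varepsilon\, r}\ \ge\ (1-12\varepsilon^{1/3})\,k\log\frac mk-4\varepsilon^{-2/3}k. \tag{2}
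$$

### 4.3 Thresholds

Fix a sequence of pairs $(k,m)$ with $k\to\infty$ and $m/k\to\infty$, and let $\beta\ge1$. Consider sequences of Lasso models with $p\le k(m/k)^{\beta+o(1)}$ whose risk tends to zero. Let $c_{\rm Lasso}(\beta)$ be the infimum of $\limsup r/k$ over these sequences. Define $c_{\rm net}(\beta)$ in the same way for elastic-net models.

**Corollary 1 (Measurements against atoms).** *Under **(B)**, for all $\beta\ge1$,*
$$
c_{\rm net}(\beta)=1\qquad\text{and}\qquad c_{\rm Lasso}(\beta)\ge\max(1,2/\beta).
$$
*The inequality is an equality for $\beta=1$ and for $\beta\ge2$. In particular, $c_{\rm Lasso}(\beta)=1$ if and only if $\beta\ge2$.*

For the upper bounds, apply Proposition 2 with $\varepsilon\to0$ so slowly that $C\le k$ and $C=(m/k)^{o(1)}$. For the lower bounds, we may assume $r=O(k)$. Proposition 3 gives $r\ge(1-o(1))k$. Dividing (2) by $k\log(m/k)$ gives $\liminf \beta r/(2k)\ge1-12\varepsilon^{1/3}$ for every fixed $\varepsilon$.

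Mairal, Bach and Ponce [1] needed $\lambda_2>0$ in their compressed sensing experiment to make training converge. Corollary 1 gives an independent reason to keep this term: at nearly linear dictionary size, it halves the required number of measurements.

## 5 Conclusion

When the sensing matrix and the dictionary are designed together, one $\ell_1$ problem of linear size recovers i.i.d. discrete–continuous sources stably at every rate above the information-theoretic limit. For very sparse noiseless Bernoulli–Gaussian signals, reaching the limit costs the Lasso an overcompleteness of about $m/k$, which the elastic net avoids.

Three questions remain open. We do not know $c_{\rm Lasso}(\beta)$ for $1<\beta<2$. Our constructions enumerate the patterns of a block, so their constants are very large, and a polynomial dependence on $1/\varepsilon$ would require another idea. Finally, we do not know whether comparable models can be found by gradient-based training.

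## Appendix: Proofs and Lemmas

### A. The Optimal Rate

We start with two lemmas about a single block.

**Lemma 1 (A conewise linear inverse).** *Let $d\le B$, and let $\mathbf x$ be a random vector of $\mathbb R^B$ that lies with probability greater than $1-\eta$ in a finite union of subspaces of dimension less than $d$. There are $\mathbf Z_0\in\mathbb R^{d\times B}$ with orthonormal rows and an odd conewise linear map $F$ such that $F(\mathbf Z_0\mathbf x)=\mathbf x$ with probability greater than $1-\eta$.*

*Proof.* We define families $\mathcal E_0,\dots,\mathcal E_{d-1}$ by induction. For a subspace $E$ of dimension $j$, let $E^\circ$ be $E$ minus all members of $\mathcal E_0,\dots,\mathcal E_{j-1}$. Put $E$ in $\mathcal E_j$ when $E^\circ$ has positive probability. Every subspace of dimension less than $j$ is then covered, up to a null set, by the members of $\mathcal E_0,\dots,\mathcal E_{j-1}$. For $E\in\mathcal E_j$, the set $E^\circ$ therefore meets each proper subspace of $E$ in a null set. In particular, the sets $E^\circ$ with $E\in\mathcal E_j$ are disjoint up to null sets, so each family is countable. Together these sets cover the given union up to a null set. We keep finitely many subspaces $E$ such that the union of the $E^\circ$ has probability greater than $1-\eta$.

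A generic $\mathbf Z_0$ is injective on any given finite collection of subspaces of dimension at most $d$. We can thus make it injective on every kept $E$. By also using the span of $E'$ and one vector of $E\setminus E'$, we ensure that $\mathbf Z_0E\not\subset\mathbf Z_0E'$ whenever $E\not\subset E'$. These properties survive orthonormalizing the rows.

For a kept $E$, let $N_E$ be the set of $\mathbf u\in E$ such that $\mathbf Z_0\mathbf u\in\mathbf Z_0E'$ for some kept $E'\not\supset E$. This is a finite union of proper subspaces of $E$. Hence finitely many closed cubes of $E\setminus N_E$ carry all but an arbitrarily small part of the mass of $E^\circ$. Let $K$ be the union of the cones generated by these cubes and by their opposites, chosen so that $\mathbb P(\mathbf x\in K)>1-\eta$.

The map $\mathbf Z_0$ is injective on $K$. Indeed, suppose that $\mathbf u\neq0$ comes from $E$, that $\mathbf u'$ comes from $E'$, and that $\mathbf Z_0\mathbf u=\mathbf Z_0\mathbf u'$. Since $\mathbf u\notin N_E$, we have $E\subset E'$, and so $\mathbf u=\mathbf u'$.

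The inverse map is linear on each of the finitely many polyhedral cones that form $\mathbf Z_0K$. Choose a complete simplicial fan in which each of them is a union of cones. Define $F$ on a ray of the fan as this inverse if the ray lies in $\mathbf Z_0K$, and as zero otherwise. Extend it linearly to each cone. Then $F$ inverts $\mathbf Z_0$ on $K$. Since $K=-K$, so does its odd part. ∎

**Lemma 2 (Convexification).** *Let $\mathbf Z_0\in\mathbb R^{d\times B}$ and let $F:\mathbb R^d\to\mathbb R^B$ be odd and conewise linear. There is a norm $\varphi$ on $\mathbb R^d$ such that*
$$
\psi(\mathbf u)=\|\mathbf u-F(\mathbf Z_0\mathbf u)\|_1+\varphi(\mathbf Z_0\mathbf u)
$$
*is a polyhedral norm on $\mathbb R^B$.*

*Proof.* Choose pairwise nonparallel vectors $\mathbf n_1,\dots,\mathbf n_q$ spanning $\mathbb R^d$ such that $F$ is linear on each chamber cut out by the hyperplanes $\mathbf n_j^\perp$. Set $\varphi(\mathbf y)=A\sum_j|\mathbf n_j^\top\mathbf y|$, and let $\mathbf s\in\{\pm1\}^B$.

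Cross a wall contained in $\mathbf n_j^\perp$ in the direction of $\mathbf n_j$. By continuity, the gradient of $\mathbf s^\top F$ jumps by a multiple of $\mathbf n_j$, which does not depend on $A$. The gradient of $\varphi$ jumps by $2A\mathbf n_j$. For large $A$, each function $\varphi-\mathbf s^\top F$ is therefore convex along every line that crosses the hyperplanes one at a time. By continuity it is convex. Hence
$$
\psi(\mathbf u)=\max_{\mathbf s}\big[\mathbf s^\top\mathbf u+(\varphi-\mathbf s^\top F)(\mathbf Z_0\mathbf u)\big]
$$
is convex. It is also even and conewise linear. If $\psi(\mathbf u)=0$, then $\mathbf Z_0\mathbf u=0$, and so $\|\mathbf u\|_1=0$. ∎

**Proof of Proposition 1.** It suffices to obtain the rate $\delta+4\varepsilon$. We may assume $\delta+\varepsilon<1$, since otherwise $\mathbf Z=\mathbf W=\mathbf I$ will do.

*Global measurements.* Kashin's theorem [13] gives $\kappa=\kappa(\varepsilon)\ge1$ such that, for all large $m$, some subspace of $\mathbb R^m$ of codimension at most $\varepsilon m$ satisfies $\|\mathbf h\|_2\le\kappa\|\mathbf h\|_1/\sqrt m$. Let $\mathbf Z_1$ have orthonormal rows and this subspace as its kernel. Projecting onto the kernel gives, for every $\mathbf h\in\mathbb R^m$,
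$$
\|\mathbf h\|_1\ge\sqrt m\,\big(\|\mathbf h\|_2/\kappa-2\|\mathbf Z_1\mathbf h\|_2\big). \tag{3}
$$

*Local measurements.* Let $\eta=1/(32\kappa^2)$. By the definition of $\delta$, Lemma 1 applies to a block of some length $B\ge1/\varepsilon$, with $d=\lfloor(\delta+\varepsilon)B\rfloor+1$. Let $\mathbf Z_0$, $F$ and $\psi$ be given by the two lemmas. They do not depend on $m$.

Cut $\mathbb R^m$ into blocks of length $B$, with fewer than $B$ entries left over. Let $\mathbf Z_2$ apply $\mathbf Z_0$ to each block and the identity to the leftover entries. Let $\mathbf Z$ be the stack of $\mathbf Z_1$ and $\mathbf Z_2$, divided by $\sqrt2$. Then $\|\mathbf Z\|_2\le1$ and $r\le(\delta+3\varepsilon)m+B$. Define the norm $\Psi$ as the sum of $\psi$ over the blocks, plus the $\ell_1$-norm of the leftover entries.

*Growth of the penalty.* Call a block $\mathbf u$ of $\mathbf x$ *good* if $F(\mathbf Z_0\mathbf u)=\mathbf u$. By the ergodic theorem, with probability tending to one, at most $2\eta m$ entries lie in blocks that are not good. In the i.i.d. case, Hoeffding's inequality gives the stated probability. We work on this event.

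If $\mathbf Z_0\mathbf h_0=0$, the difference $\psi(\mathbf u+\mathbf h_0)-\psi(\mathbf u)$ equals $\|\mathbf h_0\|_1$ when $\mathbf u$ is good, and is at least $-\|\mathbf h_0\|_1$ in all cases. For $\mathbf h\in\ker\mathbf Z_2$, the Cauchy–Schwarz inequality and (3) thus give
$$
\Psi(\mathbf x+\mathbf h)-\Psi(\mathbf x)\ge\|\mathbf h\|_1-2\sqrt{2\eta m}\,\|\mathbf h\|_2\ge\sqrt m\Big(\frac{\|\mathbf h\|_2}{2\kappa}-2\|\mathbf Z_1\mathbf h\|_2\Big).
$$
A general $\mathbf h$ is at distance $\|\mathbf Z_2\mathbf h\|_2$ from $\ker\mathbf Z_2$, and $\Psi$ is $O(\sqrt m)$-Lipschitz for the Euclidean norm. There are therefore $c_1,C_1>0$, independent of $m$, such that
$$
\Psi(\mathbf x+\mathbf h)-\Psi(\mathbf x)\ge\sqrt m\,\big(c_1\|\mathbf h\|_2-C_1\|\mathbf Z\mathbf h\|_2\big)\quad\text{for all }\mathbf h\in\mathbb R^m. \tag{4}
$$

*The dictionary.* Each vertex of the unit ball of $\Psi$ is supported on one block or one leftover entry, so there are $O(m)$ of them. Multiply $\Psi$ by a constant so that they have Euclidean norm at most one. This changes only $c_1$ and $C_1$. Take the vertices as the columns of $\mathbf W$, so that $\Psi(\mathbf u)=\min\{\|\boldsymbol\alpha\|_1:\mathbf W\boldsymbol\alpha=\mathbf u\}$.

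If $\boldsymbol\alpha$ solves basis pursuit, then $\mathbf h=\mathbf W\boldsymbol\alpha-\mathbf x$ satisfies $\mathbf Z\mathbf h=0$ and $\Psi(\mathbf x+\mathbf h)\le\Psi(\mathbf x)$. By (4), $\mathbf h=0$.

For the Lasso, let $\mathbf h=\mathbf W\boldsymbol\alpha^\star-\mathbf x$. Comparing $\boldsymbol\alpha^\star$ with an optimal representation of $\mathbf x$ gives
$$
\tfrac12\|\mathbf Z\mathbf h-\mathbf v\|_2^2+\sigma\Psi(\mathbf x+\mathbf h)\le\tfrac12\|\mathbf v\|_2^2+\sigma\Psi(\mathbf x).
$$
With $u=\|\mathbf Z\mathbf h\|_2$, inequality (4) yields
$$
c_1\sigma\sqrt m\,\|\mathbf h\|_2\le(1+C_1)\sigma\sqrt m\,u-\tfrac12u^2\le\tfrac12(1+C_1)^2\sigma^2m,
$$
which is the second claim. ∎

### B. The Three Constructions

The next lemma uses annihilating polynomials, as in Prony's method. A *pattern* is a vector $\mathbf a\in\{-1,0,1\}^N$ with at most $s$ nonzero entries. Given $\Delta>1$, let $Q_{\mathbf a}$ be the set of vectors of sign $\mathbf a$ whose nonzero entries have magnitudes in $[1/\Delta,\Delta]$.

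**Lemma 3 (Reading the pattern).** *For all $N,s,\Delta$, there are a matrix $\mathbf V\in\mathbb R^{(s+1)\times N}$ and affine functions $\ell_{\mathbf a}$ on $\mathbb R^{s+1}$, with $\ell_{\mathbf 0}=0$, such that any $s$ or fewer columns of $\mathbf V$ are linearly independent, and $\ell_{\mathbf a}>\ell_{\mathbf a'}$ on $\mathbf VQ_{\mathbf a}$ for all patterns $\mathbf a'\neq\mathbf a$.*

*Proof.* Let $\mathbf V[l,c]=\gamma^cc^l$ for $0\le l\le s$ and $1\le c\le N$, with $\gamma>0$ small. This is a Vandermonde matrix with rescaled columns. Given $\mathbf a$ and $c$, let $P$ be the monic polynomial whose roots are the indices $c'<c$ with $\mathbf a[c']\ne0$. Its degree is at most $s$. Its coefficients thus define a linear form $L_{\mathbf a,c}$ with
$$
L_{\mathbf a,c}(\mathbf V\boldsymbol\xi)=\sum_{c'}\gamma^{c'-c}\frac{P(c')}{P(c)}\,\boldsymbol\xi[c'].
$$
This form depends only on the entries of $\mathbf a$ before $c$. For $\boldsymbol\xi\in Q_{\mathbf a}$, the terms with $c'<c$ vanish. We fix $\gamma$ so small that the sum is then within $1/(4\Delta)$ of $\boldsymbol\xi[c]$. Set
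$$
\ell_{\mathbf a}=\sum_c\omega^c\Big(\mathbf a[c]\,L_{\mathbf a,c}-\frac{|\mathbf a[c]|}{2\Delta}\Big).
$$
Let $c$ be the first index at which $\mathbf a$ and $\mathbf a'$ differ. On $\mathbf VQ_{\mathbf a}$, the terms of $\ell_{\mathbf a}-\ell_{\mathbf a'}$ before $c$ cancel. The term $c$ is at least $\omega^c/(4\Delta)$, and the later terms are $O(\omega^{c+1})$. A small $\omega>0$ concludes the proof. ∎

**Lemma 4 (Two nonlinear steps in one elastic net).** *Let $\mathbf y\in\mathbb R^d$ be a random vector with a finite second moment. Let $\mu\ge0$ be the maximum of $q$ affine functions $\ell_i$, and let*
$$
G(\mathbf y)=\sum_{j=1}^{q'}\mathbf w_j\,A_j\big(\mathbf y,\mu(\mathbf y)\big)_+
$$
*with $A_j$ affine. Then $G(\mathbf y)$ is a limit in mean square of outputs of elastic-net models with $d+2$ measurements and $q+q'$ atoms.*

*Proof.* Let $g_j(\mathbf z)=\mathbf s_j^\top\mathbf z-\mathbf c[j]$ be arbitrary affine functions on $\mathbb R^{d+1}$, let $\mathbf S$ have columns $\mathbf s_j$, and put $\bar{\mathbf y}=(\mathbf y,0)$. Take $\lambda_2=1$ and the input $(\bar{\mathbf y},\lambda_1^2)$. Form $\mathbf D$ by appending to $\mathbf S$ the row $\mathbf u^\top=(\lambda_1\mathbf 1-\mathbf c)^\top/\lambda_1^2$. Up to a constant, the objective of (1) is
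$$
\tfrac12\|\bar{\mathbf y}-\mathbf S\boldsymbol\alpha\|_2^2+\mathbf c^\top\boldsymbol\alpha+\tfrac12\|\boldsymbol\alpha\|_2^2+\lambda_1\big(\|\boldsymbol\alpha\|_1-\mathbf 1^\top\boldsymbol\alpha\big)+\tfrac12(\mathbf u^\top\boldsymbol\alpha)^2 .
$$
Comparison with zero gives $\|\boldsymbol\alpha^\star\|_2\le\|\mathbf y\|_2+2\|\mathbf c\|_2$. As $\lambda_1\to\infty$, we have $\mathbf u\to0$, and $\boldsymbol\alpha^\star$ tends to the minimizer $\boldsymbol\alpha$ of the first three terms over the nonnegative orthant. With $\mathbf z=\bar{\mathbf y}-\mathbf S\boldsymbol\alpha$, its optimality conditions read $\boldsymbol\alpha[j]=g_j(\mathbf z)_+$. They show that $\mathbf z$ minimizes
$$
\|\bar{\mathbf y}-\mathbf z\|_2^2+\sum_jg_j(\mathbf z)_+^2 .
$$

Write $\mathbf z=(\mathbf z',z_0)$ and let $0<\tau,\vartheta\le1$. Choose for the $g_j$ the $q$ functions $(\tau\ell_i(\mathbf z')-z_0)/\vartheta$, with zero output weights, and the $q'$ functions $\vartheta A_j(\mathbf z',z_0/\tau)$, with output weights $\mathbf w_j/\vartheta$. Comparison with the point $(\mathbf y,\tau\mu(\mathbf y))$ gives $\|\mathbf z\|_2=O(1+\|\mathbf y\|_2)$, uniformly in $\vartheta$.

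As $\vartheta\to0$, the point $\mathbf z$ tends to the projection of $\bar{\mathbf y}$ on $\{z_0\ge\tau\mu(\mathbf z')\}$. Since $\mu\ge0$, this projection has the form $(\mathbf y',\tau\mu(\mathbf y'))$, with $\|\mathbf y'-\mathbf y\|_2\le\tau\mu(\mathbf y)$. The output thus tends to $G(\mathbf y')$, which tends to $G(\mathbf y)$ as $\tau\to0$. By dominated convergence, each of the three successive limits holds in mean square. ∎

**Proof of Proposition 2.** Fix a large integer $t$, depending only on $\varepsilon$, and assume $k\ge t^2$. In this proof, the constants in $O(\cdot)$ are absolute.

*Reduction to one block.* Cut $\mathbf x$ into blocks of length $\lceil tm/k\rceil$. There are at most $k/t$ of them. The leftover entries are estimated by zero, which adds at most $(t+1)/k$ to the risk. Cut each block into $N=O(t^5)$ cells of at most $n=\lceil m/(kt^4)\rceil\le m/k$ entries. From now on, $\mathbf x$ denotes one block, and $x_{c,i}$ is entry $i$ of cell $c$.

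Let $s=\lceil t+t^{2/3}\rceil$. A block is *regular* if it has at most $s$ nonzero entries, no two in the same cell, all with magnitudes in $[t^{-4},t^{1/4}]$. The expected number of nonzero entries is at most $t+1$. The expected number of pairs of them sharing a cell is at most $(t+1)(n-1)k/m=O(t^{-3})$. With Chernoff's bound and elementary Gaussian estimates, a block is therefore irregular with probability $O(t^{-3})$.

Suppose that a decoder for one block satisfies
$$
\|\hat{\mathbf x}-\mathbf x\|_2^2=O(\sqrt t)\ \text{ on regular blocks},\qquad \|\hat{\mathbf x}\|_2\le O(t^{5/4})+\|\mathbf x\|_2\ \text{ almost surely}. \tag{5}
$$
Since $\mathbb E\|\mathbf x\|_2^4=O(t^2)$, its mean squared error is $O(\sqrt t)$ by the Cauchy–Schwarz inequality. Using it on every block, with block-diagonal matrices, gives a risk $O(t^{-1/2})$.

In the three cases, we will use $s+2$, $2s+2$ and $s+3$ measurements per block, and at most $C_tn^2$, $C_tn$ and $C_tn$ atoms, where $C_t$ depends only on $t$. For large $t$, this proves the proposition.

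*Case 1: measurements.* Let $\Gamma=t^{11}$ and $\theta_{c,i}=\Gamma^{\,in^c}$, and define $\boldsymbol\xi[c]=\sum_i\theta_{c,i}x_{c,i}$. The measurements are $(\mathbf V\boldsymbol\xi,1)$, where $\mathbf V$ comes from Lemma 3 and $\Delta$ is fixed below.

*Case 1: points and labels.* Put $\eta=t^{-4}/2$ and $U=2st^{1/4}$. For each pattern $\mathbf a$, split its support into pairs of cells, with at most one cell left alone. For each pair $(c,c')$, each choice of positions $(i,i')$, and each $(u,u')\in\{(U,Ut^{-5}),(Ut^{-5},U)\}$, define the *generator*
$$
\mathbf g=\mathbf a[c]\,\theta_{c,i}\,u\,\mathbf e_c+\mathbf a[c']\,\theta_{c',i'}\,u'\,\mathbf e_{c'} .
$$
Its *label* is the block with entries $\mathbf a[c]u$ at $(c,i)$ and $\mathbf a[c']u'$ at $(c',i')$, and zeros elsewhere. A lone cell $c$ has the single generator $\mathbf a[c]\theta_{c,n}U\mathbf e_c$, with label zero.

Choose $\Delta$ so that, for every $\mathbf a$, the vectors $\eta\mathbf a$ and $\eta\mathbf a+\mathbf g$ all belong to $Q_{\mathbf a}$. The *points of $\mathbf a$* are their images under $\mathbf V$. They carry the labels of their generators, and $\mathbf V(\eta\mathbf a)$ has label zero.

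The two generators of $(i,i')$ span a sector of the plane of $(c,c')$. In this sector, the ratio of the magnitudes of the two coordinates ranges over
$$
\Gamma^{\,in^c-i'n^{c'}}\,[t^{-5},t^5].
$$
Distinct choices of $(i,i')$ give distinct integer exponents. Their sectors therefore meet only at the origin.

Now take a regular block, and let $\mathbf a$ be the sign of $\boldsymbol\xi$. For each nonzero entry, the number $|x_{c,i}|-\eta/\theta_{c,i}$ lies in $[t^{-4}/2,t^{1/4}]$. The ratio of two such numbers lies in $[t^{-5},t^5]$. Hence $\boldsymbol\xi-\eta\mathbf a$ is a nonnegative combination of the generators of the true positions and that of the lone cell. We call these generators *active*. They are linearly independent, and their coefficients sum to at most $st^{1/4}/U\le1$.

It follows that $\mathbf V\boldsymbol\xi$ is, in a unique way, a convex combination of $\mathbf V(\eta\mathbf a)$ and the points of the active generators. We call all these points active. The same combination of their labels is within $\eta$ of each paired entry, and is zero elsewhere. Its squared error is at most $s\eta^2+\sqrt t$.

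*Case 1: heights.* We now lift the points so that this combination becomes optimal. In the plane of each pair, take the linear form that agrees with the Euclidean norm on the two active generators. It is strictly smaller than the norm outside their sector, and hence at every other generator of that plane. On a lone cell, take the form $\boldsymbol\xi\mapsto\mathbf a[c]\boldsymbol\xi[c]$. Add these forms. Since $\mathbf V$ is injective on vectors supported within the support of $\mathbf a$, we obtain an affine function $\chi$ with
$$
\chi(\mathbf V(\eta\mathbf a))=0,\qquad \chi(\mathbf V(\eta\mathbf a+\mathbf g))\le\|\mathbf g\|_2 ,
$$
and with equality exactly for the active generators. It depends only on the signs and positions of the nonzero entries, so finitely many functions $\chi$ occur.

Give the point $\mathbf q=\mathbf V(\eta\mathbf a+\mathbf g)$ the height $A\ell_{\mathbf a}(\mathbf q)+\|\mathbf g\|_2$, where $\mathbf g=0$ is allowed. Consider the *certificate* $\ell=A\ell_{\mathbf a}+\chi$ of a regular block. It equals the height at the active points and is strictly below it at the other points of $\mathbf a$. By Lemma 3, for large $A$, every certificate is also strictly below the height at all points of the other patterns.

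Add the points $\pm M\mathbf e_l$, for all coordinates $l$ of $\mathbb R^{s+1}$, with zero labels and with heights above all certificates. Here $M$ is so large that $4U\|\mathbf V\boldsymbol\xi\|_1\le M\|\mathbf x\|_2$ for every block.

*Case 1: the dictionary.* Enumerate the points, heights and labels as $\mathbf q_j,h_j,\mathbf w_j$. Let $H$ exceed $3|h_j|$ and $3|\ell(\mathbf q_j)|$ for all $j$ and all certificates. The columns of $\mathbf D$ and $\mathbf W$ are $(\mathbf q_j,1)/(H+h_j)$ and $\mathbf w_j/(H+h_j)$. In the variables $\pi_j=\boldsymbol\alpha[j]/(H+h_j)$, basis pursuit becomes
$$
\min\ \sum_j(H+h_j)|\pi_j|\quad\text{subject to}\quad\sum_j\pi_j(\mathbf q_j,1)=(\mathbf V\boldsymbol\xi,1),
$$
and $\hat{\mathbf x}=\sum_j\pi_j\mathbf w_j$.

For a regular block with certificate $\ell$, the objective is at least $\sum_j(H+\ell(\mathbf q_j))\pi_j=H+\ell(\mathbf V\boldsymbol\xi)$. Equality holds exactly when $\pi$ is nonnegative and supported on the active points. The combination found above is thus the unique solution.

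For an arbitrary block, the points $\pm M\mathbf e_l$ give a feasible $\pi$ with $\|\pi\|_1\le1+\|\mathbf V\boldsymbol\xi\|_1/M$. The weights $H+h_j$ are within a factor two of each other, and all labels have norm at most $2U$. Every solution therefore satisfies $\|\hat{\mathbf x}\|_2\le4U+\|\mathbf x\|_2$. This proves (5) for basis pursuit.

Finally, the Lasso solutions have $\ell_1$-norm at most the value of basis pursuit, and their limit points as $\lambda_1\to0$ solve basis pursuit. By the reverse Fatou lemma, a small $\lambda_1>0$ keeps the mean squared error $O(\sqrt t)$. There are at most $3^N(sn^2+2)+2(s+1)$ atoms.

*Case 2.* Each cell now gives two coordinates of $\boldsymbol\xi$, namely $\sum_i\Gamma^ix_{c,i}$ and $\sum_ix_{c,i}$. Apply Lemma 3 with $2N$ and $2s$, and keep the patterns in which the two coordinates of each cell have the same sign. Always pair these two coordinates.

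A pair now has at most $n$ sectors, one for each position $i$, with the scales $(\Gamma^i,1)$ in place of $(\theta_{c,i},\theta_{c',i'})$. These sectors again meet only at the origin. The label of a generator has the single entry $u'$ at $(c,i)$, with the sign given by the pattern. The coefficients of the active generators sum to at most $2st^{1/4}/U=1$, and each nonzero entry is recovered within $\eta$. The rest of the argument is unchanged, and each pattern has at most $2sn+1$ points.

*Case 3.* Take $\boldsymbol\xi$ as in Case 1, and take $\Delta$ so large that $\boldsymbol\xi\in Q_{\mathbf a}$ for every regular block with pattern $\mathbf a$. Let $\mathbf y=\mathbf V\boldsymbol\xi$. Add small constants to the functions $\ell_{\mathbf a}$, $\mathbf a\ne\mathbf 0$, so that the maximum $\mu(\mathbf y)=\max_{\mathbf a}\ell_{\mathbf a}(\mathbf y)$ is almost surely attained only once. This is possible because a real random variable has at most countably many atoms. The strict inequalities of Lemma 3 persist by compactness, and $\mu\ge\ell_{\mathbf 0}=0$.

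For $c$ in the support of $\mathbf a$, let $\zeta_{\mathbf a,c}$ be a linear form with $\zeta_{\mathbf a,c}(\mathbf V\boldsymbol\xi)=|\boldsymbol\xi[c]|$ on $Q_{\mathbf a}$. Let $f_c$ be a continuous piecewise linear map from $\mathbb R$ to the vectors supported on cell $c$, such that
$$
f_c(\theta_{c,i}u)=u\,\mathbf e_{c,i}\quad\text{for }u\in[t^{-4},t^{1/4}].
$$
We can choose it with at most $4n$ breakpoints, with norm at most $t^{1/4}$, and vanishing outside the disjoint intervals $\theta_{c,i}[t^{-5},t]$. Define
$$
G_K(\mathbf y)=\sum_{\mathbf a}\ \sum_{c:\,\mathbf a[c]\ne0}\mathbf a[c]\,f_c\Big(\zeta_{\mathbf a,c}(\mathbf y)-K\big(\mu(\mathbf y)-\ell_{\mathbf a}(\mathbf y)\big)\Big).
$$
As $K\to\infty$, this converges almost surely and boundedly to the term of the maximizing pattern. That term equals $\mathbf x$ on regular blocks and has norm at most $\sqrt s\,t^{1/4}$, so it satisfies (5).

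Each $f_c$ is a combination of at most $4n$ functions $(\cdot-b)_+$. Hence $G_K$ has the form required in Lemma 4, with $q\le3^N$ and $q'\le4sn3^N$. Taking $K$ large and applying that lemma completes the proof. ∎

### C. The Lower Bounds

**Proof of Proposition 3.** Given its support $S$ and the measurements, $\mathbf x$ is Gaussian with total variance at least $|S|-r$. Hence $R\ge1-r/k$. Moreover, $\hat{\mathbf x}$ lies in the range of $\mathbf W$, and the covariance of $\mathbf x$ is $(k/m)\mathbf I$. Hence $R\ge1-p/m$. It remains to prove (2), so let $\lambda_2=0$.

*Counting subspaces.* Every solution of (1) satisfies $\lambda_1\|\boldsymbol\alpha^\star\|_1\le\frac12\|\mathbf y\|_2^2$. When dictionaries converge to $\mathbf D$, the limit points of their solutions are solutions for $\mathbf D$. By the reverse Fatou lemma, the condition $R<\varepsilon$ survives small perturbations of $\mathbf D$. We may thus assume that $\mathbf D$ has full rank, and that no affine hyperplane avoiding the origin contains more than $r$ of the vectors $\pm\mathbf d_j$.

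Suppose that $p\ge r$. The optimality conditions state that $|\mathbf d_j^\top(\mathbf y-\mathbf D\boldsymbol\alpha^\star)|\le\lambda_1$ for all $j$, and that this inner product equals $\lambda_1\operatorname{sign}\boldsymbol\alpha^\star[j]$ on the active set. The signed active atoms therefore lie on a common facet of $\operatorname{conv}(\pm\mathbf d_j)$, and this facet contains at most $r$ signed atoms.

By the upper bound theorem [14], an $r$-dimensional polytope with at most $2p$ vertices has at most $2\binom{2p}{\lfloor r/2\rfloor}\le2(4ep/r)^{r/2}$ facets. So $\hat{\mathbf x}$ always lies in a fixed union of at most
$$
N_0=2\big(4e\max(p,r)/r\big)^{r/2}
$$
subspaces of dimension at most $r$. This also holds when $p<r$, with a single subspace.

*Covering the signals.* Let $\eta=\varepsilon^{1/3}$. The number of entries with $|\mathbf x[i]|\ge2\eta$ is binomial, with mean at least $(1-2\eta)k$ and variance at most $k$. By the inequalities of Markov and Chebyshev, each of the following events has probability at least $3/4$:
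$$
\|\mathbf x-\hat{\mathbf x}\|_2^2\le4\varepsilon k,\qquad\|\mathbf x\|_2^2\le4k,\qquad\#\{i:|\mathbf x[i]|\ge2\eta\}\ge(1-3\eta)k .
$$
They hold together with probability at least $1/4$.

In each subspace, take a $\sqrt{\varepsilon k}$-net of the ball of radius $2\sqrt k$, with at most $(5/\sqrt\varepsilon)^r$ points. When the three events hold, project $\mathbf x$ on a subspace that contains $\hat{\mathbf x}$. This gives a net point $\mathbf z$ with $\|\mathbf x-\mathbf z\|_2^2\le9\varepsilon k$.

The set $J_{\mathbf z}=\{i:|\mathbf z[i]|\ge\eta\}$ has at most $4k/\eta^2$ elements. At most $9\varepsilon k/\eta^2=9\eta k$ indices with $|\mathbf x[i]|\ge2\eta$ lie outside it. Hence $\mathbf x$ has at least $(1-12\eta)k$ nonzero entries in $J_{\mathbf z}$.

For a fixed $\mathbf z$, let $X$ be the number of nonzero entries of $\mathbf x$ in $J_{\mathbf z}$. Then $\mathbb E\,(m/k)^X\le2^{|J_{\mathbf z}|}$. Markov's inequality and a union bound over the net points give
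$$
\frac14\le N_0\Big(\frac5{\sqrt\varepsilon}\Big)^r\,2^{4k/\eta^2}\Big(\frac km\Big)^{(1-12\eta)k}.
$$
Since $4k/\eta^2\ge16$, we have $\log8+(4k/\eta^2)\log2\le4k/\eta^2$. Taking logarithms proves (2). ∎
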